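# Guaranteeing Cooperation with Unverified Feedback: An Exact Limit for Patient Clients and Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sanctioning mechanism punishes bad service on the word of the client. If everybody is rational and quality cannot be verified, it always has an equilibrium without effort. We determine how much a small probability of honesty can repair.

A client and a provider with a common discount factor $\delta$ trade repeatedly, and may talk and toss coins outside the mechanism. The client perceives quality with noise. She is honest with probability at least $\mu>0$, rational with probability at least $r>0$, and otherwise behaves arbitrarily. Independently, the provider behaves arbitrarily with probability at most $\eta<1/2$. For known market parameters, we give a deficit-free mechanism under which, as $\delta\to1$, a rational pair realizes at least a fraction $(1-2\eta)/(1-\eta)$ of the gains from trade in **every Nash equilibrium**. No mechanism with finite message sets and stakes guarantees more when $r\le(1-\sqrt\mu)^2(1-\eta)$. For $\eta=0$, a rational pair trades efficiently in the limit and produces feedback at least as accurate as honest feedback, even if most clients are malicious. When arbitrary behavior is rare, the construction also makes all equilibria between patient players nearly efficient in any finite two-player game with transfers, observed own payoffs and enforceable separation.

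## 1. Introduction

Online markets seldom observe the quality of the services they broker. They rely on clients to report it, and on the resulting sanctions to make providers work. But quality that has already been consumed need not affect which report is most profitable. Clients may ignore it, and providers then have no reason to work. A designer can make truthful feedback one equilibrium. The harder task is to remove the others.

Jurca and Faltings (2007) proposed a way out. A returning client who might be committed to honesty can discipline a provider by acting as if she were. They bound the false reports in the Pareto-optimal equilibria of their mechanism, and leave three difficulties for further work: clients make mistakes, some clients are malicious, and the provider may build a reputation of his own. Each threatens the argument. Mistakes blur the evidence of honesty, malicious clients may punish good service, and a stubborn provider may outlast the client.

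We treat the three difficulties together, for all Nash equilibria, and optimize over mechanisms.

In our mechanism the client pays the provider slightly more than his cost. The provider holds a licence that loses value as complaints accumulate, and he may quit at any time with what remains of it. If the relationship ends after enough complaints, the fines pay the client the surplus she was promised.

We never have to show that the provider learns to trust the client. It suffices that he does not leave early. A trial of good service is cheap, so he stays while there is a small chance that she is honest. An honest client is therefore served or compensated, and a rational client can do as well by imitation. Compensation is so expensive for the provider that he rarely lets it happen. The rational client must consequently receive her payoff as actual service.

Our first result applies this reasoning to general two-player games with private monitoring. The efficiency loss in any equilibrium is of the order of $((1-\delta)/\mu)^{1/4}$ plus the probability of arbitrary behavior. Honest clients may be far rarer than malicious ones.

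The second result concerns the service market, where malicious clients may even be an overwhelming majority. If providers are irrational with probability at most $\eta<1/2$, patient rational pairs lose at most about a fraction $\eta/(1-\eta)$ of the surplus.

The third result shows that this loss is unavoidable, even with subsidies, when the guaranteed share of rational clients is at most $(1-\sqrt\mu)^2(1-\eta)$. In that range, a positive fraction of the surplus can be guaranteed exactly when rational providers are a majority. No majority is needed among clients.

Section 2 reviews related work and Section 3 gives the model. Sections 4, 5 and 6 prove the three results. Section 7 discusses limitations and Section 8 concludes.

## 2. Related Work

Dellarocas (2005) designs sanctioning mechanisms under the assumption of honest feedback. Witkowski (2010) adapts the payments of Miller, Resnick and Zeckhauser (2005) to sanctioning, and obtains one truthful equilibrium when the seller may be committed to cooperation. From Jurca and Faltings (2007) we take the market, the honest client type and the idea of a licence eroded by negative feedback. Our mechanism differs from theirs: it does not fine complaints, it compensates the client, and it lets the provider end the relationship.

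Imitating a commitment type is the classical reputation argument (Kreps, Milgrom, Roberts & Wilson, 1982; Fudenberg & Levine, 1989; Schmidt, 1993). It can fail between equally patient players (Cripps & Thomas, 1997). The closest positive results are those of Cripps, Dekel and Pesendorfer (2005) and Atakan and Ekmekci (2012, 2015). They cover special classes of games and assume that the reputation builder's moves are observed without noise. Holding the provider near his exit payoff, as we do, echoes their condition of strictly conflicting interests. Commitment types on both sides lead to a war of attrition (Abreu & Gul, 2000; Atakan & Ekmekci, 2013). These papers take the game as given, whereas we may add transfers and an exit option. Abreu and Pearce (2007) combine reputation with contracts, but their contracts can enforce play.

Small amounts of honesty also permit full implementation (Matsushima, 2008, 2022; Dutta & Sen, 2012). Those mechanisms are static and compare the reports of several informed agents. Work on subjective evaluation constructs good equilibria of repeated relationships (Fuchs, 2007; Bhaskar, Olszewski & Wiseman, 2024), as does recent work on refundable deposits with observed actions (Salizzoni et al., 2026). Our concern is the worst equilibrium. Testing cumulative performance against a target goes back to Radner (1981).

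## 3. The Setting

A client (she) and a provider (he) interact in rounds $t=0,1,\dots$. As in the model of Jurca and Faltings, their relationship is isolated from the rest of the market.

In each round the client plays *in* or *out*. Playing *in* forgoes an outside option worth $o\ge0$. The provider may then exert effort at cost $c>0$, which produces high quality with probability $\alpha$. Otherwise quality is low. He sees the quality and either delivers the service or rolls it back. Delivered high quality is worth $u$ to the client, and anything else is worth $0$. The efficient surplus per round is
$$s=\alpha u-c-o>0.$$

After a delivery the client privately perceives the quality. Her perception is wrong with probability $\nu\in[0,1/2)$, independently of everything else.

Payoffs are linear in money, discounted by $\delta<1$, and normalized by the factor $1-\delta$. The *surplus* is the sum of the two parties' normalized payoffs before transfers.

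### 3.1 Mechanisms, Types and Equilibria

A *mechanism* knows the parameters above and sees entry and delivery decisions. It sees neither effort nor quality. In each round it may exchange finitely many messages, from finite sets, with each party. It may do so privately and at random. It sets all transfers, and may separate the parties for good, after which their stage payoffs are $0$. It also specifies an *honest strategy* for the client.

A mechanism has *stake* $\Lambda$ if, along every play and from every round onward, the normalized value of each party's transfers lies in $[-\Lambda,\Lambda]$. We require only that some finite $\Lambda$ exists.

An *environment* consists of the following.

- A distribution of client types. An *honest* client follows the honest strategy, a *rational* client maximizes her payoff, and a *malicious* client follows an arbitrary fixed mixed strategy.
- An independent distribution of provider types. A provider is *rational* or *irrational*. The latter follows an arbitrary fixed mixed strategy.
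- A side channel, through which the parties may exchange finite messages and observe public coins before each round. The mechanism and its honest strategy do not refer to this channel. What an honest client says on it is part of the environment.

Arbitrary mixed strategies cover any collection of spiteful, lenient or greedy types. An *equilibrium* is a Nash equilibrium between the two rational types. One always exists, because a multistage game with finitely many moves per stage and payoffs continuous at infinity has an equilibrium (Fudenberg & Levine, 1983).

Let $W$ be the expected surplus conditional on both parties being rational. Given $\mu,r,\eta$, the *guarantee* $\Gamma$ of a mechanism is the infimum of $W/s$ over all equilibria of all environments in which
$$\Pr[\text{honest client}]\ge\mu,\qquad \Pr[\text{rational client}]\ge r,\qquad \Pr[\text{irrational provider}]\le\eta .$$

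### 3.2 Other Relationships

Much of the analysis uses less structure. A *relationship* is a finite two-player stage game whose chance moves are drawn afresh each round. An action is a plan for the whole round, including any report. The realized payoffs $y_C,y_P\in[-1,1]$ are measured relative to separation. The provider observes $y_P$, and both he and the mechanism observe two statistics $x,x'\in[-1,1]$. Monitoring is otherwise arbitrary.

There is a target profile $a^*=(a_C^*,a_P^*)$ with expected payoffs $(v,-c)$ and surplus $s=v-c>0$. Here $c$ may have either sign. We assume
$$\mathbb E[x\mid a_C^*,a_P]=\mathbb E[y_C\mid a_C^*,a_P]\quad\text{for all }a_P,\qquad \mathbb E[x'\mid a^*]=0. \tag{1}$$

Any finite game in which players observe their own payoffs, and can jointly improve on separation, is an example. Let $x$ be the client's report of her payoff and let $x'=0$. The target is an efficient profile together with truthful reporting.

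The market is another example. In the target profile the client enters and reports her perception, while the provider works and delivers exactly the high quality outcomes. Thus $v=\alpha u-o$. Put
$$x=\begin{cases}u\,\dfrac{\omega-\nu}{1-2\nu}-o&\text{after a delivery with report }\omega\in\{0,1\},\\ -o&\text{after a rollback},\\ 0&\text{after }out.\end{cases}$$
Let $x'=1-\alpha$ after a delivery and $x'=-\alpha$ otherwise. Then (1) holds. We choose the unit of money so that $x,y_C,y_P\in[-1,1]$.

## 4. Incentives under a Licence

### 4.1 The Licence Mechanism

Fix $\mu\in(0,1]$, a tolerance $\varepsilon\in(0,1/2]$ and an integer $n\ge1$. Set
$$\lambda=7n,\qquad L=\frac{\lambda}{\mu\varepsilon^3}.$$
Throughout Sections 4 and 5 we assume that the client is honest with probability at least $\mu$, and that
$$1-\delta\le\frac{\mu\varepsilon^4}{7n},\quad\text{that is,}\quad(1-\delta)L\le\varepsilon. \tag{2}$$

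The mechanism keeps two counters and their running maximum:
$$S_t=\sum_{j<t}(v-x_j-\varepsilon),\qquad S'_t=\sum_{j<t}(x'_j-\varepsilon),\qquad M_t=\max_{j\le t}\max\{S_j,S_j'\}.$$
In the market, $S$ measures the shortfall in reported value and $S'$ the excess of deliveries. The honest strategy is to play $a_C^*$ in every round. The rules are:

1. At the start of any round the provider may quit. If $M_t\ge2L$, the mechanism itself separates the parties. Let $\tau\le\infty$ be the first round not played.
2. In every round played, the client pays the provider $c+\varepsilon$.
3. In round $t$ the provider pays the mechanism a fine of $\dfrac{\lambda\,(M_{t+1}-M_t)}{(1-\delta)L}$.
4. If $\tau<\infty$ and $M_\tau\ge L$, the mechanism pays the client a compensation of $s/(1-\delta)$ at time $\tau$.

Since $M$ grows by at most $2$ per round, it never exceeds $2L+2$. A licence worth $3\lambda/(1-\delta)$ therefore covers all fines, and the stake is at most $2+3\lambda$. Compensation is due only after at least $\lambda/(1-\delta)$ has been collected. As $s\le2<\lambda$, the mechanism never runs a deficit.

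We will use summation by parts in the following form. If $Z_0=0$, the increments of $Z$ are bounded and $1\le N\le\infty$, then $\sum_{k<N}\delta^k(Z_{k+1}-Z_k)$ is a weighted average of the values $Z_k$ with $1\le k\le N$. In particular, on every play,
$$(1-\delta)\sum_{t<\tau}\delta^t(Z_{t+1}-Z_t)\le(1-\delta)(2L+2)\le3\varepsilon\qquad\text{for }Z=S\text{ and }Z=S'. \tag{3}$$

### 4.2 Analysis of Equilibria

Fix a relationship, an environment and an equilibrium. A rational provider continues optimally at every information set that he reaches with positive probability. Quitting gives him a continuation payoff of $0$. We say that he quits *early* if $\tau<\infty$ and $M_\tau<L$.

**Proposition 1.** *Against an honest client, a rational provider quits early with probability at most $24\varepsilon$.*

*Proof.* Consider a quitting decision in round $t$, reached with positive probability, with $M_t<L$. Let $z$ be the provider's posterior probability that the client is honest. Define
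$$Y_k=\sum_{j=t}^{t+k-1}(y_{P,j}+c+\varepsilon/2).$$
Let $N\le\infty$ be the first $k$ at which one of
$$S_{t+k}-S_t,\qquad S'_{t+k}-S'_t,\qquad -Y_k \tag{4}$$
is at least $2/\varepsilon$. The provider observes all three. He can therefore run the following *trial*: play $a_P^*$ for $N$ rounds, then quit.

First, the trial is cheap against every client. For $k\le N$, each quantity in (4) is at most $2/\varepsilon+2\le3/\varepsilon$. Hence $M$ grows by at most $3/\varepsilon\le L$, and the mechanism does not interrupt the trial. The normalized fines are at most $(3/\varepsilon)\lambda/L=3\mu\varepsilon^2$.

Before fines, round $t+k$ pays the provider $Y_{k+1}-Y_k+\varepsilon/2$. By summation by parts and (2), the increments of $Y$ contribute at least $-(1-\delta)3/\varepsilon\ge-3\mu\varepsilon^2$. On every play, the trial thus yields at least
$$\frac\varepsilon2\,\mathbf 1\{N=\infty\}-6\mu\varepsilon^2 .$$

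Second, the trial is likely to last forever against an honest client. By (1), each process in (4) is then a random walk whose steps $X$ lie in an interval of length $2$ and have mean at most $-\varepsilon/2$. Hoeffding's (1963) lemma gives
$$\mathbb E e^{\varepsilon X}\le e^{\varepsilon\mathbb EX+\varepsilon^2/2}\le1 .$$
By the maximal inequality for nonnegative supermartingales, each walk reaches $2/\varepsilon$ with probability at most $e^{-2}$. So $N=\infty$ with probability at least $1-3e^{-2}>1/2$.

The trial is therefore worth at least $z\varepsilon/4-6\mu\varepsilon^2$, and quitting can be optimal only if $z\le24\mu\varepsilon$.

Finally, early quitting is a disjoint union of events, one for each information set at which it occurs. Conditional on each, the client is honest with probability at most $24\mu\varepsilon$. The joint probability of early quitting and an honest client is thus at most $24\mu\varepsilon$. Divide by the probability of an honest client, which is at least $\mu$. ∎

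An honest client may still receive poor service. The next result shows that this costs her little.

**Proposition 2.** *An honest client expects at least $s-53\varepsilon$ against a rational provider, and at least $-5\varepsilon$ against any provider. If the provider is irrational with probability $\eta$, both an honest and a rational client expect at least $(1-\eta)s-53\varepsilon$.*

*Proof.* Whether round $t$ is played is decided before its outcome is drawn. By (1), we may therefore replace $y_{C,t}$ by $x_t$ in the honest client's expected payoff. Moreover,
$$x_t-c-\varepsilon=s-2\varepsilon-(S_{t+1}-S_t).$$
By (3), and with $\delta^\infty=0$, her payoff is at least
$$(s-2\varepsilon)(1-\mathbb E\delta^\tau)-3\varepsilon+s\,\mathbb E\big[\delta^\tau\mathbf 1\{M_\tau\ge L\}\big]\ \ge\ s-5\varepsilon-s\Pr[\text{early quitting}].$$
The first two claims follow from Proposition 1 and $s\le2$. Averaging over provider types gives the third for an honest client. A rational client can copy her entire strategy, including her use of the side channel. ∎

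The client secures almost the whole surplus and the provider secures zero. This leaves little room for waste.

**Theorem 1.** *In any relationship, use the licence mechanism with $n=1$, and assume (2). Let the client be honest with probability at least $\mu$ and malicious with probability $m$. Let the provider be irrational with probability $\eta$. In every equilibrium, the expected sum of the parties' payoffs after transfers is at least*
$$s-53\varepsilon-5m-25\eta .$$
*The same bound holds for the expected surplus.*

*Proof.* Every client's payoff is at least $-3$. By Proposition 2, the client's expected payoff is at least
$$(1-m)\big((1-\eta)s-53\varepsilon\big)-3m\ \ge\ s-53\varepsilon-5m-2\eta .$$
A rational provider expects at least $0$, and an irrational one at least $-2-3\lambda=-23$. Adding gives the first claim. The second follows because the mechanism runs no deficit. ∎

For $\delta$ close to $1$ we may take $\varepsilon=(7(1-\delta)/\mu)^{1/4}$. With an efficient target and small $m$ and $\eta$, every equilibrium is then nearly efficient. The ratio $m/\mu$ plays no role.

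## 5. Tolerating a Malicious Majority

Theorem 1 says nothing when $m$ is large. A provider who expects many lenient clients might accept fines while searching for them, and rational clients might then collect compensation instead of service. A larger licence prevents this.

**Proposition 3.** *In every equilibrium, the expected normalized compensation paid when the provider is rational is at most $s\,2^{-n}$.*

*Proof.* We iterate a bound on conditional expectations, as in the John–Nirenberg (1961) inequality. For $0\le k\le n$, let $T_k$ be the first $t$ with $M_t\ge kL/n$, or $\infty$ if there is none. Then $T_0=0$, and $M_{T_k}\le kL/n+2$ when $T_k$ is finite.

Fix $k<n$ and a history of the provider at time $T_k<\infty$ that has positive probability. His continuation payoff before fines is at most $3$. If $T_{k+1}<\infty$, then before that time he pays normalized fines totalling at least
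$$\frac\lambda L\Big(\frac Ln-2\Big)=7-2\mu\varepsilon^3\ge6 .$$
He could quit instead, so
$$0\le3-6\,\mathbb E\big[\delta^{T_{k+1}-T_k}\mid\text{his history}\big].$$
Hence $\mathbb E\delta^{T_{k+1}}\le\frac12\mathbb E\delta^{T_k}$, and $\mathbb E\delta^{T_n}\le2^{-n}$. Compensation is never paid before $T_n$. ∎

We now return to the market. The *frequency* of an event is $(1-\delta)\sum_t\delta^t\Pr[\text{it occurs in round }t]$, conditional on both parties being rational. Let $D$ be the frequency of deliveries, and $F$ the frequency of reports that differ from the delivered quality.

**Theorem 2.** *In the market, let $\mu,r>0$ and $\eta<1/2$. Use the licence mechanism with $n=\lceil\log_2(1/(\varepsilon r))\rceil$, and assume (2). In every equilibrium of every environment satisfying the bounds $\mu,r,\eta$,*
$$W\ \ge\ \frac{1-2\eta}{1-\eta}\,s-108\varepsilon,\qquad\quad F\ \le\ \nu D+\frac{2\alpha\eta}{1-\eta}+\frac{228\,\varepsilon}{s}.$$

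*Proof.* Both bounds weaken as $\eta$ grows, so we may take $\eta$ to be the actual probability of an irrational provider.

*Step 1: surplus.* No stage profile gives the client an expected $y_C$ above $v$. She therefore expects at most $s$ per round played, and compensation replaces the remaining rounds at rate $s$. Her payoff is thus at most $s$ against any provider.

Let $U$ be the rational client's payoff against the rational provider. Proposition 2 gives $(1-\eta)U+\eta s\ge(1-\eta)s-53\varepsilon$, so
$$U\ge\frac{1-2\eta}{1-\eta}\,s-106\varepsilon .$$
By Proposition 3, compensation contributes at most $s2^{-n}/r\le2\varepsilon$ to $U$. The remainder of $U$ is the normalized sum of the terms $y_C-c-\varepsilon$. Since $y_P\ge-c$, this remainder is at most $W$. The first bound follows.

*Step 2: low quality deliveries.* Let $A,I,E,H,Q$ be the frequencies of rounds played, entry, effort, high quality deliveries and positive reports. We have $H\le\alpha E$ and $E\le I\le A\le1$. Hence
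$$W=uH-cE-oI\le sH/\alpha .$$
Applying (3) to $S'$ gives $D\le(\alpha+\varepsilon)A+3\varepsilon\le\alpha+4\varepsilon$. With Step 1,
$$D-H\le\frac{\alpha\eta}{1-\eta}+4\varepsilon+\frac{108\varepsilon}{s}. \tag{5}$$

*Step 3: negative reports.* Put $R=(Q-\nu D)/(1-2\nu)$. The expected normalized sum of the scores $x_t$ is $uR-oI$. Applying (3) to $S$ gives
$$uR-oI\ge vA-4\varepsilon\ge(\alpha u-o)I-4\varepsilon .$$
Thus $R\ge\alpha I-4\varepsilon/u\ge H-4\varepsilon/u$, and
$$D-Q=\nu D+(1-2\nu)(D-R)\le\nu D+(D-H)+4\varepsilon/u .$$
A wrong report either follows a low quality delivery or is negative. Therefore
$$F\le(D-H)+(D-Q)\le\nu D+2(D-H)+4\varepsilon/u. \tag{6}$$
Substitute (5) and use $s\le\min\{1,u\}$. ∎

For $\eta=0$, letting $\varepsilon\to0$ gives full efficiency. The fraction of wrong reports is then at most $\nu+o(1)$, which is the error rate of an honest client.

Inequality (6) uses no equilibrium condition, and holds for any pair of strategies. Against a provider who delivers only high quality, even a malicious client cannot raise the frequency of false complaints above $\nu D+4\varepsilon/u$.

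The designer need not know the type distribution to obtain the limit. Choose $\mu=(1-\delta)^{1/2}$ and $r=\varepsilon=(1-\delta)^{1/10}$ as design parameters. For $\delta$ near $1$, condition (2) holds, and so do the bounds $\mu$ and $r$ for any fixed population containing both honest and rational clients.

## 6. The Limits of Any Mechanism

We now consider all mechanisms for the market, including those that pay subsidies or forbid quitting. The first limit concerns the amount of honesty required. Call a malicious client *blind* if she runs the honest strategy on simulated perceptions, drawn as if every delivery had low quality.

**Proposition 4.** *Take a mechanism with stake $\Lambda$, a rational provider and no side channel. Let the client be honest with probability $\mu\ge0$, blind with probability $m\ge0$, and otherwise rational. If*
$$2\Lambda\mu\le(1-\delta)\,c\,(\mu+m),$$
*there is an equilibrium in which effort is never exerted.*

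*Sketch of Proof.* The full proof is in Appendix A. If the provider never works, a rational client loses nothing by ignoring her perceptions. Effort then affects only honest clients. They cannot be told from blind ones until effort has been tried, and the trial does not pay. ∎

With $\mu=m=0$, every mechanism has an equilibrium without effort.

The proposition also shows that the linear relation between $\mu$ and $1-\delta$ in (2) is the right one. Fix $r\in(0,1)$, $\eta=0$ and a desired guarantee in $(0,1)$. Theorem 2 achieves it with a stake independent of $\delta$ and $\mu$, once $\mu/(1-\delta)$ exceeds a constant. Conversely, take $m=1-r-\mu$ in Proposition 4. Every mechanism with stake $\Lambda$ has $\Gamma\le0$ when $\mu/(1-\delta)\le c(1-r)/(2\Lambda)$.

The second limit concerns irrational providers, and neither patience nor large stakes remove it. These providers can refuse to cooperate with clients who behave like honest ones. A rational client then gives up her reputation, and accepts a risk of failure with rational providers.

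**Proposition 5.** *Let $0<\mu<1$, $0\le\beta\le\eta\le1/2$ and $r\le(1-\sqrt\mu)^2(1-\beta)$. For every $\delta$, every mechanism has*
$$\Gamma\le1-\frac{\eta}{1-\beta}.$$

*Proof.* Fix the mechanism and put $\zeta=\sqrt\mu$. We combine two equilibria, each for a rational provider and no side channel.

- Let $(b_C,b_P)$ be an equilibrium without effort when the client is surely rational. It exists by Proposition 4.
- Let $(g_C,g_P)$ be any equilibrium when the client is honest with probability $\zeta$ and otherwise rational.

Denote their payoffs by $(B_C,B_P)$ and $(G_C,G_P)$. Let $\bar g$ be the mixture that follows the honest strategy with probability $\zeta$ and $g_C$ otherwise. Thus $g_P$ is a best response to $\bar g$.

*The environment.* Before round $0$, the client says a word in $\{0,1,2\}$ and the provider simultaneously says a word in $\{1,2\}$. A public coin then selects a *good* or a *bad* mode. The probability of the bad mode is:

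| | client says 0 | client says 1 | client says 2 |
|---|---|---|---|
| provider says 1 | $0$ | $\eta/(1-\beta)$ | $0$ |
| provider says 2 | $1$ | $(\eta-\beta)/(1-\beta)$ | $1$ |

The provider is irrational with probability $\eta$. The rational provider says 1 and the irrational one says 2. Both play $g_P$ in the good mode and $b_P$ in the bad mode.

Clients form three groups, each named after the word it says.

- Group 0 has probability $\zeta$. A fraction $\zeta$ of it is honest. The others are malicious and play $g_C$ in both modes.
- Group 1 has probability $(1-\zeta)(1-\beta)$. A fraction $1-\zeta$ of it is rational and plays $g_C$ in the good mode. The others are malicious and follow the honest strategy in the good mode. All play $b_C$ in the bad mode.
- Group 2 has probability $(1-\zeta)\beta$ and is malicious. It plays $\bar g$ in the good mode and $b_C$ in the bad mode.

The client is honest with probability $\mu$ and rational with probability $(1-\zeta)^2(1-\beta)\ge r$, as required.

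*The rational client best responds.* Words 0 and 2 lead to the bad mode with probability $\eta$. So does word 1, since
$$(1-\eta)\frac{\eta}{1-\beta}+\eta\,\frac{\eta-\beta}{1-\beta}=\eta .$$
Whatever was said, she faces $g_P$ in the good mode and $b_P$ in the bad mode. No strategy earns more than $(1-\eta)G_C+\eta B_C$, and hers earns exactly that.

*The rational provider best responds.* Group 0 plays $\bar g$ whatever he says. He can earn at most $G_P$ against it, and his strategy does so.

Now condition on groups 1 and 2. Word 1 leads to the bad mode with probability $\eta$. Word 2 does so with probability $(\eta-\beta)+\beta=\eta$. Given the words and the mode, he faces $\bar g$ in the good mode and $b_C$ in the bad mode. He can earn at most $(1-\eta)G_P+\eta B_P$, and again his strategy does so.

We have an equilibrium. A rational pair enters the bad mode with probability $\eta/(1-\beta)$. The expected surplus is at most $0$ in that mode and at most $s$ in the other. ∎

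The upper and lower bounds now meet.

**Theorem 3.** *In the market, let $0<\mu<1$, $0\le\eta<1$ and $0<r\le(1-\sqrt\mu)^2(1-\eta)$. Then*
$$\lim_{\delta\to1}\ \sup_{\text{mechanisms}}\Gamma\ =\ \max\Big\{0,\ \frac{1-2\eta}{1-\eta}\Big\}.$$
*For $\eta<1/2$, the limit is approached by licence mechanisms.*

*Proof.* For $\eta<1/2$, Theorem 2 gives the lower bound, since $\varepsilon$ is arbitrary. Proposition 5 with $\beta=\eta$ gives the upper bound.

For $\eta\ge1/2$ we have $r\le(1-\sqrt\mu)^2/2$. The environment of Proposition 5 with both of its parameters $\beta,\eta$ equal to $1/2$ is therefore admissible, and it gives $\Gamma\le0$. Separating the parties at once gives $\Gamma=0$. ∎

For example, let $\mu=10^{-4}$ and $r=0.01$, so that almost 99% of clients may be malicious. With rational providers, the optimal guarantee tends to $1$. If a tenth of the providers may be irrational, it tends to $8/9$. If half may be, it is $0$.

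## 7. Discussion and Future Work

Participation in the licence mechanism is individually rational. A rational provider can secure $0$, and for small $\varepsilon$ Proposition 2 gives honest and rational clients a positive payoff. As described, the mechanism promises almost all the surplus to the client. An initial payment to the provider can redistribute it without changing any best response. Since there is never a deficit, a colluding pair cannot extract money from the mechanism.

Theorems 2 and 3 count fines as transfers. When malicious clients are common, a provider may pay substantial fines while searching for lenient ones. When arbitrary behavior is rare, Theorem 1 shows that the parties keep nearly all the surplus themselves.

The constants are not optimized, and (2) requires far more patience than most retail relationships offer. The licence is worth $O(\log(1/(\varepsilon r)))/(1-\delta)$. We do not know whether this logarithm is necessary, or whether the exponent $1/4$ can be improved.

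The exact value is also open when malicious clients are known to be rarer than Theorem 3 allows. For $\eta<1/2$ and any $0<r\le(1-\sqrt\mu)^2$, Theorem 2 and Proposition 5 with $\beta=0$ place the limiting loss between $\eta$ and $\eta/(1-\eta)$.

Finally, we rely on the isolation of each relationship. If other clients can reward a provider for abandoning this one, Proposition 1 no longer applies. A guarantee for markets with such links remains to be found.

## 8. Conclusions

A small probability of honest reporting can replace verification between patient parties, in every Nash equilibrium and despite mistakes. A licence that erodes gradually keeps the provider in the relationship, and compensation financed by that licence makes honesty safe for the client. In the limit, malicious clients alone do not reduce the surplus of rational pairs. Irrational providers of probability $\eta<1/2$ cost them at most a fraction $\eta/(1-\eta)$ of it, and under the conditions of Theorem 3 no mechanism does better.

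## Appendix A. Proof of Proposition 4

*Step 1.* Consider the restricted game in which the provider cannot exert effort and the rational client is not shown her perceptions. It has finitely many moves per round, and finite stakes make its payoffs continuous at infinity. It therefore has an equilibrium $(b_C,b_P)$. We regard this as a profile of the full game, in which the client ignores her perceptions.

*Step 2.* Against $b_P$, all deliveries have low quality. The client's perceptions are then independent private coins. Any strategy that uses them is equivalent to a mixed strategy of the restricted game, so $b_C$ remains a best response.

*Step 3.* Let $\sigma$ be any provider strategy in the full game. Define a restricted strategy $\tilde\sigma$ that simulates it. Whenever $\sigma$ calls for effort, $\tilde\sigma$ exerts none. It privately draws a fictitious quality, high with probability $\alpha$, and continues as $\sigma$ would.

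Rational and blind clients ignore the true quality, and the mechanism does not see it. Against these clients, $\sigma$ and $\tilde\sigma$ induce the same distribution of transfers.

Let $T$ be the first round in which $\sigma$ calls for effort. Against an honest client, the two plays can be coupled to coincide before round $T$. Their normalized transfers then differ by at most $2\Lambda\delta^T$.

Until effort is exerted, honest and blind clients behave identically in distribution. So $T$ has the same law against both, and we write $\kappa$ for the common value of $\mathbb E\delta^T$. Against each of them, $\sigma$ incurs an expected effort cost of at least $(1-\delta)c\kappa$. The payoff of $\sigma$ therefore exceeds that of $\tilde\sigma$ by at most
$$\big(2\Lambda\mu-(1-\delta)c(\mu+m)\big)\kappa\le0 .$$
Since $\tilde\sigma$ is available in the restricted game, it earns no more than $b_P$. Hence $b_P$ is a best response. ∎
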